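\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Pk}{\mathcal{P}_k}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Stagewise Training of Shallow Networks: Exact Rates and Application to Boosting and Herding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boosting, projection pursuit and the relaxed greedy algorithm build a shallow network in stages and do not refit the earlier neurons. The best classical guarantee for such methods is an error of $n^{-1/2}$ after $n$ stages. The orthogonal greedy algorithm, which refits every outer weight at every stage, attains the optimal rate $n^{-1/2-(2k+1)/(2d)}$ for ReLU$^k$ neurons. It has been open whether the refitting is needed. We answer this question for inputs spread over the $d$-dimensional sphere. Consider descent methods that train $w$ neurons per stage and keep or shrink the rest of the network. Their best worst-case error on the unit ball of the variation space is of exact order $n^{-\gamma}$, where $\gamma=\frac12+\frac{w-1}{d+2k+3-2w}$ for $w\le k+1$, and $\gamma$ is the optimal exponent for $w\ge k+2$. Thus three ReLUs per stage are necessary and sufficient to match full refitting. An explicit greedy algorithm with weight decay attains each of these rates.

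We also show that, with one neuron per stage, least-squares steps cannot improve the exponent $1/2$ on any smooth non-polynomial target. The same limit holds for kernel herding with line search, for every universal kernel and every non-discrete target measure.
\end{abstract}

\section{Introduction}
One of the oldest ways to train a shallow network is to grow it. At each stage a new neuron is fitted to the residual, while the existing network is frozen or rescaled as a whole. Projection pursuit~\cite{FS81}, matching pursuit~\cite{MZ93}, least-squares boosting~\cite{Fri01} and the relaxed greedy algorithm~\cite{Jon92,Bar93} all work in this way. Jones and Barron proved that the last of these has error $O(n^{-1/2})$ after $n$ stages whenever the target lies in the convex hull of the neurons.

Networks with $n$ neurons can do better. For the activation $t\mapsto t_+^k$ in dimension $d$, the optimal rate on that convex hull is $n^{-1/2-(2k+1)/(2d)}$~\cite{Bac17,SX24}. Siegel and Xu~\cite{SX22} describe it as an important open problem whether greedy algorithms achieve this rate, and they prove that the orthogonal greedy algorithm does. That algorithm recomputes all $n$ outer weights at stage $n$. For the methods that do not refit, the problem has remained open. The known lower bounds for them use orthonormal or specially constructed dictionaries~\cite{DT96,KS23,BG26}, and say nothing about ReLU neurons.

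We show that the answer depends on the number $w$ of neurons trained together in one stage. The exact exponent for descent methods is
\begin{equation}\label{eq:gamma}
\gamma_w=\begin{cases}\dfrac12+\dfrac{w-1}{d+2k+3-2w}, & 1\le w\le k+1,\\[3mm] \dfrac12+\dfrac{2k+1}{2d}, & w\ge k+2.\end{cases}
\end{equation}
For the ReLU, one, two and three neurons per stage give $\frac12$, $\frac12+\frac1{d+1}$ and $\frac12+\frac3{2d}$, and the last value is optimal for all networks.

The reason is that nearby neurons are almost parallel. A single neuron correlates very weakly with an oscillating residual, so a descent step along it is tiny. A group of $w$ neurons can form a finite difference of order $w-1$, which has about the same correlation and a much smaller norm. At $w=k+2$ the polynomial parts of the neurons cancel, and the group is supported on a thin band. Larger groups gain nothing more.

We make three contributions. (1) We prove the lower bound $cn^{-\gamma_w}$ at every $n$, however the neurons are selected. (2) We give an algorithm with error at most $Cn^{-\gamma_w}$ at every $n$. It performs one line search per stage and solves no linear system. (3) We prove lower bounds that hold for each individual smooth target and allow arbitrary rescaling of the frozen network. They show that $k+2$ neurons per stage are still needed, and they extend to boosting on general domains and to kernel herding.

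Section~\ref{sec:concept} defines the class of methods. The lower bounds are in Section~\ref{sec:theory} and the algorithm is in Section~\ref{sec:construction}. Section~\ref{sec:app} treats boosting and herding, Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:concl} states what remains open. All lemmas are proved in the appendix.

\section{Concept of Stagewise Descent}\label{sec:concept}
Fix integers $d,k,w\ge1$. Let $S$ be the unit sphere of $\R^{d+1}$, let $\tau$ be the uniform probability measure on $S$, and let $\mu$ be the input distribution on $S$. We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of $L^2(\mu)$. A \emph{neuron} is a function $\sigma_\theta(x)=(\theta\cdot x)_+^k$ with $\theta\ne0$, and a \emph{network} is a finite linear combination of neurons. The target class $\B$ is the closed convex hull of $\{\pm\sigma_\theta:\theta\in S\}$, that is, the unit ball of the variation space.

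\begin{table}[h]
\centering
\caption{Notation}
\begin{tabular}{r|l}
\toprule
symbol & meaning\\
\midrule
$\Sigma_N$ & networks with at most $N$ neurons\\
$\Pk$ & homogeneous polynomials of degree $k$ on $\R^{d+1}$\\
$s$ & $k+(d+1)/2$\\
$a$ & $\min\{w-1,\,k+1/2\}$\\
$\gamma_w$ & $s/(2(s-a))$, which equals \eqref{eq:gamma}\\
$\|V\|_{H^t}^2$ & $\sum_\ell(1+\ell)^{2t}\|V_\ell\|_{L^2(\tau)}^2$, where $V_\ell$ is the spherical harmonic component of degree $\ell$\\
\bottomrule
\end{tabular}
\end{table}

A \emph{descent run of width $w$} for a target $f$ is a sequence of networks
\begin{equation}\label{eq:run}
G_0=0,\qquad G_t=\alpha_tG_{t-1}+b_t,\qquad \alpha_t\in\R,\quad b_t\in\Sigma_w,
\end{equation}
together with objective values $\Phi_t$ such that $\Phi_0=\|f\|^2$ and
\begin{equation}\label{eq:descent}
\|f-G_t\|^2\le\Phi_t,\qquad \|G_t-G_{t-1}\|^2\le\Phi_{t-1}-\Phi_t .
\end{equation}
We call $b_t$ a \emph{block}. The run is \emph{additive} if every $\alpha_t=1$, and \emph{damped} if every $\alpha_t\in[0,1]$. A block may reuse earlier neurons, which amounts to changing their outer weights. We place no restriction on how the neurons are found.

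\begin{example}\label{ex:runs}
Let $\Omega_1\ge\Omega_2\ge\dots\ge0$ be convex penalties with $\Omega_1(0)=0$. Suppose that $G_t$ minimizes $\|f-G\|^2+\Omega_t(G)$ over a convex set containing $G_{t-1}$. By strong convexity, \eqref{eq:descent} holds with $\Phi_t=\|f-G_t\|^2+\Omega_t(G_t)$. It still holds if the step is multiplied by a learning rate in $[0,1]$. With no penalty, $\Phi_t$ is the squared error, and we obtain the following runs.
\begin{itemize}
\item Matching pursuit and least-squares boosting are additive.
\item The relaxed greedy algorithm and the Frank--Wolfe algorithm, with line search, are damped.
\item The greedy algorithm with free relaxation~\cite{Tem08}, which regresses $f$ on the frozen network and the new neuron, has unrestricted $\alpha_t$.
\end{itemize}
Methods with prescribed factors, such as $\alpha_t=1-1/t$ in~\cite{BCDD08}, need not satisfy \eqref{eq:descent} and are outside our scope.
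\end{example}

\section{Theoretical Analysis}\label{sec:theory}
We first bound the error on the worst target in $\B$, and then the error on individual targets. One assumption is in force in this section and the next.
\begin{enumerate}
\item[A1.] The distribution $\mu$ has a density $p$ with respect to $\tau$, and $0<p_{\min}\le p\le p_{\max}<\infty$.
\end{enumerate}
By homogeneity, A1 also covers centered nondegenerate Gaussian inputs in $\R^{d+1}$. The letters $c,C$ denote positive constants that depend only on $d,k,w,p_{\min},p_{\max}$ and the order of any derivative involved. In statements about one fixed target they may also depend on that target.

We use three standard facts. For integers $m\ge0$, the norm $\|\cdot\|_{H^m}$ is equivalent to the usual Sobolev norm on $S$, so that $\|V\|_{H^m}\le C\|V\|_{C^m}$. The map $t\mapsto\|V\|_{H^t}$ is log-convex, by H\"older's inequality. Finally,
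\begin{equation}\label{eq:parity}
\sigma_\theta(x)+(-1)^k\sigma_{-\theta}(x)=(\theta\cdot x)^k ,
\end{equation}
and these powers span $\Pk$. In particular, every element of $\Pk$ is a network. A function $V$ on $S$ is called \emph{symmetric} if $V(-\theta)=(-1)^{k+1}V(\theta)$.

\subsection{Worst-Case Targets}
\begin{theorem}\label{thm:lower}
For every $n\ge1$ there is a target $f\in\B$ such that every damped descent run of width $w$ satisfies
\[
\|f-G_n\|\ge c\,n^{-\gamma_w}.
\]
\end{theorem}

The proof tests the network against functions whose correlations with all neurons are prescribed. The first lemma supplies them. Write $T\rho=\int\sigma_\theta\,\rho(\theta)\,d\tau(\theta)$.

\begin{lemma}\label{lem:dual}
Let $V$ be the sum of a smooth symmetric function and an element of $\Pk$. Then there is $\psi_V\in L^2(\mu)$ with
\[
\ip{\psi_V}{\sigma_\theta}=V(\theta)\quad(\theta\in S),\qquad \|\psi_V\|\le C\|V\|_{H^s}.
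\]
Moreover, $\|TV\|\le C\|V\|_{H^{-s}}$.
\end{lemma}

We distinguish two ranges of the width.
\begin{itemize}
\item Case 1: $w\le k+1$.
\item Case 2: $w\ge k+2$.
\end{itemize}

(\textbf{Case 1}) A block can have very large weights and a small norm. The next lemma shows that such cancellation can extract at most $w-1$ derivatives of $V$.

\begin{lemma}\label{lem:block}
If $w\le k+1$, $V$ is smooth and symmetric, and $b\in\Sigma_w$, then
$|\ip{\psi_V}{b}|\le C\|V\|_{C^{w-1}}\|b\|$.
\end{lemma}

Fix a nonzero even smooth function $\chi:\R\to[0,1]$ supported in $(-\frac12,\frac12)$. Let $\theta^{(1)}$ be the first coordinate of $\theta$. For $\omega\ge1$ set
\[
V(\theta)=\chi(\theta^{(1)})\cos\big(\omega\theta^{(1)}+(k+1)\pi/2\big),\qquad f=TV,\qquad \psi=\psi_V .
\]
Then $V$ is symmetric, $f\in\B$, and $\|V\|_{C^m}\le C\omega^m$. Choose a smooth vector field on $S$ along which $\theta^{(1)}$ has derivative $1$ wherever $|\theta^{(1)}|\le\frac12$. Integrating by parts $m$ times along it gives $|\int V\varphi\,d\tau|\le C\omega^{-m}\|\varphi\|_{H^m}$ for all smooth $\varphi$. Hence $\|V\|_{H^{-m}}\le C\omega^{-m}$. By log-convexity and Lemma~\ref{lem:dual},
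\[
\|f\|\le C\omega^{-s},\qquad \|\psi\|\le C\omega^s .
\]
Also $\ip{\psi}{f}=\int V^2d\tau\ge c_1>0$ for all large $\omega$, by the Riemann--Lebesgue lemma.

Lemma~\ref{lem:block} gives $|\ip{\psi}{b_t}|\le\xi\|b_t\|$ with $\xi=C\omega^{w-1}$. Put $\Delta_t=G_t-G_{t-1}$ and $x_t=|\ip{\psi}{G_t}|$. By \eqref{eq:descent}, $\|G_t\|\le2\|f\|$ and $\sum_t\|\Delta_t\|^2\le\|f\|^2$. Since $b_t=\Delta_t+(1-\alpha_t)G_{t-1}$,
\[
x_t\le\alpha_tx_{t-1}+(1-\alpha_t)\,2\xi\|f\|+\xi\|\Delta_t\| .
\]
Here $\alpha_t\in[0,1]$ and $a=w-1$. Induction and the Cauchy--Schwarz inequality therefore yield
\[
x_n\le2\xi\|f\|+\xi\sum_{t\le n}\|\Delta_t\|\le3\xi\sqrt n\,\|f\|\le C\sqrt n\,\omega^{a-s}.
\]
Take $\omega=C'n^{1/(2(s-a))}$ with $C'$ so large that $x_n\le c_1/2$. Then
\[
\|f-G_n\|\ge\frac{c_1}{2\|\psi\|}\ge c\,\omega^{-s}\ge c\,n^{-\gamma_w}.
\]

(\textbf{Case 2}) Now the bound holds for all networks of the given size. Call $f$ \emph{diffuse} if $f=T\rho+P$, where $\rho\in L^1(\tau)$ is symmetric and nonzero and $P\in\Pk$.

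\begin{lemma}\label{lem:cut}
Let $f$ be diffuse. For every $N\ge1$ and $G\in\Sigma_N$ there is a smooth symmetric $V$ such that
\[
\ip{\psi_V}{G}=0,\qquad \ip{\psi_V}{f}\ge c,\qquad \|V\|_{C^m}\le CN^{m/d}\quad(m\ge0).
\]
Consequently $\dist(f,\Sigma_N)\ge cN^{-s/d}$.
\end{lemma}

Fix any diffuse $f\in\B$. We have $G_n\in\Sigma_{wn}$ and $\gamma_w=s/d$, so Lemma~\ref{lem:cut} settles Case 2. This proves Theorem~\ref{thm:lower}.

\subsection{Individual Targets}
The target in Case 1 depends on $n$ and oscillates rapidly. This leaves two questions.
\begin{itemize}
\item[Q1:] Can narrow blocks reach the optimal rate on one fixed, very smooth target?
\item[Q2:] Can they reach it if the frozen network may also be amplified?
\end{itemize}
Both answers are negative. The main step is that a fast descent run must expand its target in an absolutely convergent series of blocks.

\begin{lemma}\label{lem:series}
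Let $\mathcal C$ be a subset of a Hilbert space that is closed under multiplication by real numbers, and let $\dist(f,\mathcal C)>0$. Suppose that $G_t=\alpha_tG_{t-1}+b_t$ with $b_t\in\mathcal C$, that \eqref{eq:descent} holds for all large $t$, and that $\sum_n\sqrt{\Phi_n/n}<\infty$. Then there are numbers $A_t\in[\frac12,2]$ such that, for all large $n$,
\[
f=A_nG_n+\sum_{t>n}A_tb_t,\qquad \sum_{t>n}\|b_t\|\le C\sum_{j\ge0}\sqrt{2^jn\,\Phi_{2^jn}}<\infty .
\]
\end{lemma}

\begin{theorem}\label{thm:each}
Let $w\le k+1$, and let $f$ be diffuse or belong to $C^\infty(S)\setminus\Pk$. Every descent run of width $w$, with arbitrary real $\alpha_t$, satisfies
\[
\sum_n\sqrt{\Phi_n/n}=\infty\quad\text{if }w=1,\qquad\quad \limsup_{n\to\infty}\,n^{\frac12+\frac{w-1}d}\sqrt{\Phi_n}>0\quad\text{if }w\ge2 .
\]
\end{theorem}

\begin{proof}
If the series diverges, both conclusions hold. So assume that it converges. Then $G_n\to f$, and $f$ lies in the closed span of the neurons. A smooth function in this span is diffuse unless it lies in $\Pk$ (see the proof of Lemma~\ref{lem:dual}). Thus $f$ is diffuse, and $\dist(f,\Sigma_w)>0$ by Lemma~\ref{lem:cut}.

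Apply Lemma~\ref{lem:series} with $\mathcal C=\Sigma_w$. Pair the expansion with the function $\psi_V$ that Lemma~\ref{lem:cut} provides for $G_n$. By Lemma~\ref{lem:block},
\[
c\le\ip{\psi_V}{f}=\sum_{t>n}A_t\ip{\psi_V}{b_t}\le Cn^{(w-1)/d}\sum_{t>n}\|b_t\| .
\]
For $w=1$ the right side tends to zero, which is a contradiction. For $w\ge2$, the tail bound in Lemma~\ref{lem:series} shows that it would tend to zero if $\sqrt{\Phi_n}=o(n^{-1/2-(w-1)/d})$.
\end{proof}

Without a penalty, $\sqrt{\Phi_n}$ is the error itself. Since $w-1\le k<k+\frac12$, least-squares steps on fewer than $k+2$ neurons miss the optimal exponent on every one of these targets.

\section{Stagewise Network Construction}\label{sec:construction}
We now match Theorem~\ref{thm:lower} for every width.

\begin{theorem}\label{thm:upper}
For every $f\in\B$, Algorithm~\ref{alg} produces an additive descent run of width $w$ with
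\[
\|f-G_n\|\le\sqrt{\Phi_n}\le C\,n^{-\gamma_w}\qquad\text{for all }n\ge1 .
\]
The networks have uniformly bounded variation norm: $G_n\in C\,\B$.
\end{theorem}

The algorithm works in phases. Each phase has a scale $h\le1$, and we write
\[
\delta=h^a,\qquad W=h^{-2(s-a)},\qquad\text{so that}\qquad h^{2s}=\delta^2/W=W^{-2\gamma_w},\qquad W\ge h^{-d}.
\]
The aim of the phase is to bring the objective down to $h^{2s}$ in $O(W)$ stages.

\subsection{Objective}
Let $S^+\subset S$ contain one point of each antipodal pair. By \eqref{eq:parity}, every network can be written as
\begin{equation}\label{eq:kink}
G=\sum_{\theta\in S^+}\kappa_\theta(G)\,\sigma_\theta+P,\qquad P\in\Pk,
\end{equation}
with finitely many nonzero $\kappa_\theta(G)$. These coefficients are unique, because $k!\,\kappa_\theta(G)$ is the jump of the $k$-th normal derivative of $G$ at a generic point of $\theta^\perp$. We apply weight decay to them. Define
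\[
F(G)=\|f-G\|^2+\delta^2|\kappa(G)|_2^2,\qquad \tn{b}^2=\|b\|^2+\delta^2|\kappa(b)|_2^2,
\]
and, for the current network $G$, the linear functional
\begin{equation}\label{eq:Lambda}
\Lambda(b)=\ip{f-G}{b}-\delta^2\kappa(G)\cdot\kappa(b).
\end{equation}
Then $F(G+tb)=F(G)-2t\Lambda(b)+t^2\tn b^2$. A line search along $b$ lowers $F$ by $\Lambda(b)^2/\tn b^2$, which is also the squared $\tn{\cdot}$-norm of the step.

\subsection{Block Design}
Let $Z$ be the union of a maximal $h$-separated subset of $S$ and its negative. Every point of $S$ is within distance $h$ of $Z$, and $|Z|\le Ch^{-d}$. For $z\in Z$ choose a linear isometry $E_z:\R^d\to z^\perp$, with $E_{-z}=-E_z$, and define the chart
\[
\iota_z(y)=z+hE_zy .
\]
Put
\[
L=dk^2,\qquad X=\{0,\dots,L\}^d,\qquad X_0=\{0,\dots,k\}^d,\qquad K_0=2(3+k\sqrt d),
\]
and assume $h\le1/K_0$. If $|\theta-z|\le K_0h/2$, then $z\cdot\theta\in[\frac12,\frac32]$ and $\theta=(z\cdot\theta)\,\iota_z(u)$ for a unique $u=u_z(\theta)$. It satisfies $|u|\le2|\theta-z|/h\le K_0$.

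A \emph{patch} is a pair $(z,u)$ with $z\in Z$ and $|u|\le K_0$. Its neurons are the $\sigma_{\iota_z(y)}$ with $y$ in the set
\[
Y(u)=\prod_{i=1}^d\big(\{0,\dots,L\}\cup\{u_i\}\big).
\]
There are at most $M=(L+2)^d$ of them, and all $y\in Y(u)$ satisfy $|y|\le K_1:=\sqrt d\,(K_0+L)$. The \emph{base patches} connect neighboring charts. They are the pairs $\big(z,u_z(\iota_{z'}(y))\big)$ with $z,z'\in Z$, $|z-z'|\le3h$ and $y\in X_0$, where $z'=z$ is allowed. Their number is at most $Ch^{-d}$.

For $0\le q\le k+1$, let $\ell_{q,0},\dots,\ell_{q,q-1}$ be the Lagrange polynomials for the nodes $0,\dots,q-1$. The error of interpolating neurons along a line is
\[
\beta_q(y,e,t)=\sigma_{\iota_z(y+te)}-\sum_{j=0}^{q-1}\ell_{q,j}(t)\,\sigma_{\iota_z(y+je)} .
\]
Let $r=\min\{w-1,k+1\}$. The \emph{blocks of the patch} $(z,u)$ are its single neurons and all nonzero $\beta_r(y,e,t)$ such that
\begin{equation}\label{eq:line}
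e\in X_0\setminus\{0\},\qquad y,\ y+e,\ \dots,\ y+ke,\ y+te\in Y(u).
\end{equation}
A patch has at most $C$ blocks, and each of them lies in $\Sigma_w$.

\begin{example}
For the ReLU with $w=3$, the block $\beta_2(y,e,2)$ has the form $\sigma_\theta-2\sigma_{\theta+\zeta}+\sigma_{\theta+2\zeta}$ with $|\zeta|\le Ch$. It has height $O(h)$ and vanishes outside a band of width $O(h)$. Its norm is therefore $O(h^{3/2})$, although its weights are of order one.
\end{example}

New patches are added where $\Lambda$ is badly predicted by interpolation. For a function $g$ on $\R^d$, let $Ig$ be its tensor-product Lagrange interpolant on $X_0$. The \emph{defect} of $\Lambda$ at $(z,y)$ is
\[
D(z,y)=v_z(y)-(Iv_z)(y),\qquad\text{where } v_z(y)=\Lambda(\sigma_{\iota_z(y)}).
\]

\subsection{Algorithm}
\begin{algorithm}
\caption{Stagewise Descent with Difference Blocks}\label{alg}
\KwIn{target $f\in\B$, width $w$}
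\KwOut{the networks $G_1,G_2,\dots$ produced by Line~\ref{ln:step}}
$G\leftarrow0$; $R\leftarrow2(L+2)$\;
\For{$j=0,1,2,\dots$}{
$h\leftarrow R^{-j}/K_0$; $\Q\leftarrow$ the base patches at scale $h$\;
for each $\theta$ with $\kappa_\theta(G)\ne0$, add to $\Q$ one patch $(z,u_z(\theta))$ with $|z-\theta|\le h$\;
\While{$F(G)>h^{2s}$}{
if $|D(z,u)|>F(G)/2$ for some $z\in Z$ and $|u|\le2$, add one such $(z,u)$ to $\Q$\label{ln:test}\;
$b\leftarrow$ a block of a patch in $\Q$ that maximizes $|\Lambda(b)|/\tn b$\;
$G\leftarrow G+\Lambda(b)\,b/\tn b^2$\label{ln:step}\;
}
}
\end{algorithm}

Line~\ref{ln:test} searches over the parameter of a single neuron, as the classical greedy algorithms do. The block is then chosen from a finite list.

The next two lemmas hold for any linear functional $\Lambda$ on networks and any set $\Q$ of patches that contains the base patches. In both, $\eta$ is a number such that $|\Lambda(b)|\le\eta\tn b$ for all blocks of the patches in $\Q$.

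\begin{lemma}\label{lem:local}
Let $(z,u)\in\Q$. Then $|\Lambda(\beta_{k+1}(y,e,t))|\le C\eta\delta$ whenever \eqref{eq:line} holds, and $|D(z,y)|\le C\eta\delta$ for all $y\in Y(u)$.
\end{lemma}

\begin{lemma}\label{lem:ext}
There is $\psi\in L^2(\mu)$ such that $\|\psi\|\le C\eta\sqrt W$, $\ip{\psi}{P}=\Lambda(P)$ for all $P\in\Pk$, and
\[
\big|\Lambda(\sigma_{\iota_z(y)})-\ip{\psi}{\sigma_{\iota_z(y)}}\big|\le|D(z,y)|+C\eta\delta\qquad(z\in Z,\ |y|\le K_1).
\]
\end{lemma}

Thus, if no listed block makes progress and no defect is large, the gradient of $F$ is nearly represented by a function of small norm. This forces $F$ itself to be small, and gives the following bound on the progress of a stage.

\begin{lemma}\label{lem:progress}
Consider a stage of Algorithm~\ref{alg} that starts at the objective value $F$. If the test in Line~\ref{ln:test} succeeds, the stage lowers the objective by at least $cF^2/\delta^2$. Otherwise it lowers the objective by at least $cF/(W+|\Q|)$.
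\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Phi_t$ be the objective just after stage $t$. A change of phase cannot increase the objective, because $\delta$ does not increase. So \eqref{eq:descent} holds. We index the quantities of phase $j$ by $j$.

\emph{Stages with a successful test.} Each such stage starts with $1/F<W_j/\delta_j^2$. By Lemma~\ref{lem:progress}, it raises $1/F$ by at least $c/\delta_j^2$. No stage lowers $1/F$. Hence phase $j$ has at most $CW_j$ of these stages.

\emph{Number of patches.} Let $N_j$ be the largest size of $\Q$ in phase $j$, and put $N_{-1}=0$. At the start of phase $j$, at most $MN_{j-1}$ coefficients $\kappa_\theta(G)$ are nonzero. Since $h_j^{-d}\le W_j$, we get $N_j\le MN_{j-1}+CW_j$. Also $W_j/W_{j-1}\ge R^d\ge2M$. By induction, $N_j\le2CW_j$.

\emph{The other stages.} Each of them multiplies $F$ by at most $1-c/W_j$. Phase $j$ starts with $F\le Ch_j^{2s}$. For $j\ge1$ this follows from the stopping rule of the previous phase, and for $j=0$ from $\|f\|\le1$. So phase $j$ has at most $CW_j$ stages in total.

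The $W_j$ grow geometrically. If stage $n$ belongs to phase $j$, then $n\le CW_j$, and
\[
\Phi_n\le Ch_j^{2s}=CW_j^{-2\gamma_w}\le Cn^{-2\gamma_w}.
\]
If only finitely many stages are executed, the last network equals $f$, and we continue with $b_t=0$ and $\Phi_t=0$.

Finally, $|\kappa(G_n)|_1\le\sqrt{MN_j\Phi_n}/\delta_j\le C$. The polynomial in \eqref{eq:kink} then has norm at most $\|G_n\|+|\kappa(G_n)|_1\le C$. It lies in a fixed finite-dimensional space of networks, so $G_n\in C\,\B$.
\end{proof}

\section{Boosting and Herding}\label{sec:app}
Together with the bound of Jones and Barron, Theorem~\ref{thm:lower} shows that the relaxed greedy algorithm with line search has worst-case error of exact order $n^{-1/2}$ for ReLU$^k$ neurons. For one neuron per stage, the obstruction does not depend on the sphere. In the next theorem, $G_t=\alpha_tG_{t-1}+b_t$ with $G_0=0$, each $b_t$ is a multiple of one dictionary element, and \eqref{eq:descent} holds for all large $t$.

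\begin{theorem}\label{thm:app}
In each of the following settings, $\sum_n\sqrt{\Phi_n/n}=\infty$. In particular, for every $\varepsilon>0$ we have $\sqrt{\Phi_n}\ge n^{-1/2}(\log n)^{-1-\varepsilon}$ for infinitely many $n$.
\begin{enumerate}
\item[(a)] The space is $L^2(\mu)$, where $\mu$ is a distribution on $\R^d$ with finite moments of order $2k$ and with a density bounded away from zero on some open ball $U$. The dictionary consists of the functions $(v\cdot x+v_0)_+^k$ with $|v|=1$ and $v_0\in\R$. The target $f$ is $C^{k+1}$ on $U$ and is not a polynomial of degree at most $k$ there.
\item[(b)] The space is the reproducing kernel Hilbert space of a continuous kernel $\mathsf K$ on a compact metric space. The kernel is universal, that is, $\rho\mapsto\int\mathsf K(\cdot,\theta)\,d\rho(\theta)$ is injective on finite signed measures. The dictionary consists of the functions $\mathsf K(\cdot,\theta)$. The target $f$ is the image of a measure that is not purely atomic.
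\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal C$ be the set of multiples of dictionary elements, and suppose that the series converges.

(a) Choose a multi-index $\nu$ of order $k+1$ and an open ball $U'$, with closure in $U$, on which $\partial^\nu f$ has no zero. For $b=\lambda(v\cdot x+v_0)_+^k$, the distribution $\partial^\nu b$ is a measure on a hyperplane, with total variation at most $C|\lambda|$ in $U'$. If that hyperplane meets $U'$, then $|b|\ge c|\lambda|$ on a ball of fixed radius inside $U$, so $\|b\|\ge c|\lambda|$. In all cases $|\partial^\nu b|(U')\le C\|b\|$.

Suppose that a sequence in $\mathcal C$ converges to $f$. Along a subsequence, its hyperplanes either miss $U'$ or converge. They therefore eventually miss some nonempty open subset of $U'$, on which $\partial^\nu f$ must vanish. This is impossible, so $\dist(f,\mathcal C)>0$.

By Lemma~\ref{lem:series}, $\partial^\nu f$ is then, on $U'$, a series of measures on hyperplanes that converges in total variation. Such a measure is singular, whereas $\partial^\nu f$ is a nonzero continuous function. This is a contradiction.

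(b) By compactness and injectivity, the norms of the $\mathsf K(\cdot,\theta)$ are bounded away from zero, $\mathcal C$ is closed, and $f\notin\mathcal C$. Lemma~\ref{lem:series} then represents $f$ by a purely atomic finite signed measure. This contradicts injectivity.
\end{proof}

Part (a) includes the setting of~\cite{SX22}, with biases on a bounded domain. It covers boosting with any learning rates in $[0,1]$, and the greedy algorithm with free relaxation, whose $O(n^{-1/2})$ bound~\cite{Tem08} therefore has the right exponent. Part (b) covers kernel herding with line search. It also covers the away-step variant, because an away step is a line search over functions of the form $(1+t)G-t\,\mathsf K(\cdot,\theta)$.

\section{Related Work}\label{sec:related}
We review work on greedy approximation, on Frank--Wolfe methods, and on the tools used in our proofs.

\textbf{Greedy Approximation.}
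The rate $n^{-1/2}$ for relaxed and orthogonal greedy algorithms is classical~\cite{Jon92,Bar93,DT96,BCDD08,Tem08}. The closest earlier result is that of Siegel and Xu~\cite{SX22}, who prove that the orthogonal algorithm is faster when the convex hull of the dictionary has small metric entropy. Xu and Xu~\cite{XX24} extend the analysis to discrete and randomized dictionaries. Both works refit all outer weights at each stage. Under A1, Theorem~\ref{thm:upper} obtains the optimal rate while changing $k+2$ weights per stage. To our knowledge, no rate beyond $n^{-1/2}$ on $\B$ was known for a descent method of bounded width.

On the negative side, DeVore and Temlyakov~\cite{DT96} construct a dictionary on which matching pursuit has error at least $cn^{-1/2}$ for a two-term target. Klusowski and Siegel~\cite{KS23} determine its worst-case exponent over all dictionaries. Bern\'a and Garc\'ia~\cite{BG26} study adaptive relaxation and give a lower bound for an orthonormal dictionary. Our bounds concern the ReLU$^k$ dictionary itself, for which much better networks of the same size exist.

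\textbf{Frank--Wolfe Methods.}
Canon and Cullum~\cite{CC68} proved that Frank--Wolfe with line search is slow on polytopes when the optimum lies on a face. They compare the sum of the step sizes with the sum of their squares, and Lemma~\ref{lem:series} adapts this idea. Away steps remove the obstruction on polytopes~\cite{LJ15}. Theorem~\ref{thm:app} shows that they do not remove it on spaces of measures. Bach, Lacoste-Julien and Obozinski~\cite{BLO12} observed experimentally that herding can be slower with line search than with prescribed steps. Wirth, Kerdreux and Pokutta~\cite{WKP23} proved a fast rate for prescribed steps with a particular kernel. Theorem~\ref{thm:app} supplies the lower bound for line search.

\textbf{Tools.}
The eigenvalues behind Lemma~\ref{lem:dual} are classical, and Bach~\cite{Bac17} used them for neural networks. The exponent in Case 2 of Theorem~\ref{thm:lower} is the known approximation exponent~\cite{BLM89,SX24}. We include a proof, by the fooling-function argument of quadrature theory, because we need it for unrestricted weights. Lemma~\ref{lem:block} uses Kergin interpolation~\cite{Ker80,MM80}, and Lemma~\ref{lem:ext} glues local polynomials in the manner of Whitney~\cite{Whi34}.

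Lemma~\ref{lem:ext} plays the role that stable splittings play for greedy Schwarz methods~\cite{GO12}. Working within an active set and enlarging it only when needed is the principle of blended conditional gradients~\cite{BPTW19}. In one dimension, $k+2$ truncated powers form a B-spline, and Hong et al.~\cite{HSTX22} use the better conditioning of hat functions to explain and reduce spectral bias.

\section{Conclusions}\label{sec:concl}
For ReLU$^k$ networks on the sphere, the best damped descent method of width $w$ has worst-case error of exact order $n^{-\gamma_w}$. The classical one-neuron descent methods cannot improve the exponent $1/2$, while $k+2$ neurons per stage are as good as refitting the whole network.

Our results count stages and assume exact inner products and an oracle for the single-neuron search. The constants depend on the dimension. Three questions remain. First, on a bounded domain with biases we have treated only $w=1$. There a function has many representing measures, and Lemma~\ref{lem:dual} fails. Second, Algorithm~\ref{alg} uses weight decay, and we do not know whether plain least-squares steps attain the same rates. Third, when amplification is allowed and $2\le w\le k+1$, we only know that the best exponent for $\sqrt{\Phi_n}$ lies between $\gamma_w$ and $\frac12+\frac{w-1}d$.

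\appendix[Proofs of the Lemmas]

Two of the proofs use a partition of unity on the set $Z$ of Section~\ref{sec:construction}, at a scale $h\le1$. Fix a smooth $\phi\ge0$ that equals $1$ on $[0,1]$ and vanishes on $[4,\infty)$. For $\theta\in S$ put
\[
\chi_z(\theta)=\frac{\phi(|\theta-z|^2/h^2)}{\sum_{z'\in Z}\phi(|\theta-z'|^2/h^2)} .
\]
The denominator is at least $1$ and has at most $C$ nonzero terms. Thus $\sum_z\chi_z=1$, $\|\chi_z\|_{C^m}\le Ch^{-m}$, $\chi_{-z}(-\theta)=\chi_z(\theta)$, and $\chi_z(\theta)=0$ when $|\theta-z|\ge2h$.

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
By the Funk--Hecke formula (see~\cite[App.~D]{Bac17}), $T$ multiplies spherical harmonics of degree $\ell$ by
\[
\lambda_\ell=\frac{c_{d,k}}{\Gamma\big(\frac{k-\ell+2}2\big)\,\Gamma\big(\frac{k+\ell+d+1}2\big)},\qquad c_{d,k}>0 .
\]
So $\lambda_\ell=0$ exactly for $\ell\in\{k+2,k+4,\dots\}$, and $|\lambda_\ell|\asymp(1+\ell)^{-s}$ for all other $\ell$. A symmetric function contains only degrees $\ell\equiv k+1\pmod 2$, and an element of $\Pk$ contains only degrees $\ell\le k$. We can therefore set $\psi_V=p^{-1}\sum_{\lambda_\ell\ne0}V_\ell/\lambda_\ell$. Since $\sigma_\theta(x)=\sigma_x(\theta)$, we have $\ip{\psi_V}{\sigma_\theta}=T(p\psi_V)(\theta)=V(\theta)$. This holds at every $\theta$, because both sides are continuous. The two norm bounds follow from A1.

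We also justify the claim used in Theorem~\ref{thm:each}. A function $f$ in the closed span of the neurons has no component of degree $k+2,k+4,\dots$. So it is a symmetric function plus an element of $\Pk$. If $f$ is smooth and $f\notin\Pk$, then $\rho=\sum_{\ell\equiv k+1}f_\ell/\lambda_\ell$ is a nonzero symmetric element of $L^2(\tau)$. Hence $f$ is diffuse.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
We use Kergin interpolation in the following form~\cite{Ker80,MM80}. Let $g$ be $C^{w-1}$ near a closed ball that contains $y_1,\dots,y_w$. Then the polynomial
\[
y\mapsto\sum_{j=1}^{w}\frac1{(j-1)!}\,\mathbb E\Big[\nabla^{j-1}g\Big(\sum_{i\le j}\pi_iy_i\Big)\Big](y-y_1,\dots,y-y_{j-1})
\]
agrees with $g$ at $y_1,\dots,y_w$. In the $j$-th term, $\pi$ is uniform on the probability simplex in $\R^j$. The polynomial has degree at most $w-1$. Its coefficients are at most $C\|g\|_{C^{w-1}}$, however close together the points are.

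Write $b=\sum_{i\le w}c_i\sigma_{\theta_i}$ with $\theta_i\in S$. A band $\{e\in S:|e\cdot\theta_i|<t\}$ has measure at most $Ct$. So there is $e\in S$ with $|e\cdot\theta_i|\ge c$ for all $i$. The points $y_i=\theta_i/(e\cdot\theta_i)$ lie in the affine plane $\{e\cdot y=1\}$, within distance $C$ of $e$.

Let $g(y)=|y|^{k+1}V(y/|y|)$. Because $V$ is symmetric, $g(ty)=t^{k+1}g(y)$ for every real $t\ne0$. Interpolate $g$ at the $y_i$ within the plane. Since $w-1\le k+1$, the interpolant extends to a homogeneous polynomial $Q$ of degree $k+1$, with coefficients at most $C\|V\|_{C^{w-1}}$. Then $Q$ is symmetric and $Q(\theta_i)=V(\theta_i)$ for all $i$. Therefore
\[
|\ip{\psi_V}{b}|=\Big|\sum_ic_iQ(\theta_i)\Big|=|\ip{\psi_Q}{b}|\le C\|Q\|_{H^s}\|b\|\le C\|V\|_{C^{w-1}}\|b\| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Write $f=T\rho+P$, and fix a smooth symmetric $V_0$ with $\int V_0\rho\,d\tau=2$. Let $\Theta\subset S$ consist of the directions of the neurons of $G$ and their negatives. Take $h=\varepsilon N^{-1/d}$ with $0<\varepsilon\le1$, and set
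\[
V=V_0\sum_{z\in Z:\ \dist(z,\Theta)>2h}\chi_z .
\]
The sum is an even function, so $V$ is symmetric. It vanishes on $\Theta$, so $\ip{\psi_V}{G}=0$. Also $\|V\|_{C^m}\le Ch^{-m}$.

We have $|V-V_0|\le|V_0|$, and $V=V_0$ outside the $4h$-neighborhood of $\Theta$. That neighborhood has measure at most $CNh^d=C\varepsilon^d$. Since $V_0\rho$ is integrable, we can fix $\varepsilon$, independently of $N$ and $G$, so that $\int V\rho\,d\tau\ge1$. By \eqref{eq:parity} and symmetry, $\psi_V$ is orthogonal to $\Pk$. Hence $\ip{\psi_V}{f}=\int V\rho\,d\tau\ge1$.

Finally, log-convexity gives $\|\psi_V\|\le C\|V\|_{H^s}\le CN^{s/d}$, and $\|f-G\|\ge1/\|\psi_V\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:series}]
Let $\Delta_t=G_t-G_{t-1}$. For large $N$, \eqref{eq:descent} and the Cauchy--Schwarz inequality give $\sum_{t=N+1}^{2N}\|\Delta_t\|\le\sqrt{N\Phi_N}$. Thus
\[
\sum_{t>n}\|\Delta_t\|\le\sum_{j\ge0}\sqrt{2^jn\,\Phi_{2^jn}} .
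\]
The right side is finite by Cauchy condensation, since $\Phi_t$ is eventually nonincreasing. Also $\Phi_t\to0$, so $G_t\to f$.

For large $t$ we have $\dist(G_{t-1},\mathcal C)\ge\frac12\dist(f,\mathcal C)$. As $\mathcal C$ is closed under scaling,
\[
\|\Delta_t\|=\|(\alpha_t-1)G_{t-1}+b_t\|\ge\tfrac12|\alpha_t-1|\dist(f,\mathcal C).
\]
It follows that $|\alpha_t-1|+\|b_t\|\le C\|\Delta_t\|$, which proves the tail bound. It also shows that the products $A_t=\prod_{i>t}\alpha_i$ converge and tend to $1$. Summing the identities $A_tG_t-A_{t-1}G_{t-1}=A_tb_t$ over $t>n$ gives the expansion of $f$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Under \eqref{eq:line}, the quantities $y$, $e$ and $t$ are bounded by a constant. Hence $\beta_r=\beta_r(y,e,t)$ has bounded weights, and $|\kappa(\beta_r)|_2\le C$. For fixed $x\in S$, the value $\beta_r(x)$ is the error of interpolating
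\[
g(t)=\big(\iota_z(y)\cdot x+t\,h\,(E_ze)\cdot x\big)_+^k
\]
at $r$ nodes.

If $r\le k$, Taylor's theorem shows that $g$ is within $Ch^r$ of a polynomial of degree less than $r$ on bounded intervals. So $|\beta_r(x)|\le Ch^r$. If $r=k+1$, then $g$ is a polynomial of degree at most $k$ on the relevant interval unless $|\iota_z(y)\cdot x|\le Ch$. That band has measure at most $Ch$, and $|\beta_r|\le Ch^k$ on it. So $\|\beta_r\|\le Ch^{k+1/2}$. In both cases $\tn{\beta_r}\le C\delta$, and therefore $|\Lambda(\beta_r)|\le C\eta\delta$.

Interpolation at $k+1$ nodes reproduces the interpolant at $r$ nodes. Hence
\[
\beta_{k+1}(y,e,t)=\beta_r(y,e,t)-\sum_{j=0}^k\ell_{k+1,j}(t)\,\beta_r(y,e,j).
\]
Each $\beta_r$ on the right is zero or a block of the patch. This proves the first claim.

Let $I_i$ denote interpolation in the $i$-th coordinate at the nodes $0,\dots,k$. Taking $e$ to be the $i$-th coordinate vector in the first claim gives $|v_z-I_iv_z|\le C\eta\delta$ on $Y(u)$. Now
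\[
v_z-Iv_z=\sum_{i=1}^dI_1\cdots I_{i-1}(v_z-I_iv_z).
\]
At a point of $Y(u)$, the $i$-th term is a bounded combination of values of $v_z-I_iv_z$ on $Y(u)$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ext}]
Put $v(\theta)=\Lambda(\sigma_\theta)$. This function is positively homogeneous of degree $k$, and $v_z=v\circ\iota_z$.

\textbf{Step 1: Local polynomials.} Suppose that a function $g$ on $X$ has vanishing differences of order $k+1$ in every direction $e\in X_0\setminus\{0\}$. We claim that $g$ is a polynomial of total degree at most $k$. The coordinate directions show that $g$ is a polynomial of degree at most $k$ in each variable. Suppose that its total degree $m\le dk$ exceeds $k$. Its leading homogeneous part has degree at most $k$ in each variable, so it is nonzero at some $e\in X_0\setminus\{0\}$. Then $t\mapsto g(te)$ has degree $m$. But $te\in X$ for $t=0,\dots,dk$, and at these points $g(te)$ agrees with a polynomial of degree at most $k$. This is a contradiction.

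Let $\Pi$ be the least-squares projection of functions on $X$ onto polynomials of total degree at most $k$. By the claim and the equivalence of norms in finite dimension, $\max_X|g-\Pi g|$ is at most $C$ times the largest of the above differences of $g$. For $g=v_z$, those differences are the numbers $\Lambda(\beta_{k+1}(y,e,k+1))$. Every $z\in Z$ has a patch in $\Q$. So Lemma~\ref{lem:local} gives $|v_z-\Pi v_z|\le C\eta\delta$ on $X$.

Let $P_z\in\Pk$ be the unique polynomial with $P_z\circ\iota_z=\Pi v_z$. Since $I$ reproduces $\Pi v_z$, we have $v_z-\Pi v_z=(v_z-Iv_z)+I(v_z-\Pi v_z)$. Therefore
\begin{equation}\label{eq:localfit}
|v(\iota_z(y))-P_z(\iota_z(y))|\le|D(z,y)|+C\eta\delta\qquad(|y|\le K_1).
\end{equation}
Single neurons are blocks, so $|v_z|\le C\eta$ on $X$. Hence the coefficients of $\Pi v_z$ are at most $C\eta$.

\textbf{Step 2: Neighboring polynomials.} Let $|z-z'|\le3h$, let $y\in X_0$, and put $\theta=\iota_{z'}(y)$. We have $D(z',y)=0$, and $(z,u_z(\theta))$ is a base patch. By \eqref{eq:localfit}, Lemma~\ref{lem:local} and homogeneity, both $P_{z'}(\theta)$ and $P_z(\theta)$ are within $C\eta\delta$ of $v(\theta)$. So $(P_z-P_{z'})\circ\iota_{z'}$ is bounded by $C\eta\delta$ on $X_0$, and its coefficients $c_\nu$ obey the same bound. For all $\theta\in\R^{d+1}$,
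\[
(P_z-P_{z'})(\theta)=\sum_{|\nu|\le k}c_\nu\,(z'\cdot\theta)^{k-|\nu|}\,(E_{z'}^{\top}\theta/h)^\nu .
\]
Consequently, if $\frac12\le|\theta|\le2$ and $\theta/|\theta|$ is within a fixed multiple of $h$ of $z$, then for every multi-index $\nu$,\begin{equation}\label{eq:glue}
|\partial^\nu(P_z-P_{z'})(\theta)|\le C\eta\delta\,h^{-|\nu|}.
\end{equation}
The same bound holds when $|z-z'|$ is at most any fixed multiple of $h$. Indeed, sampling a shortest geodesic at spacing at most $h$ and passing to nearest points of $Z$ joins $z$ to $z'$ by boundedly many steps of length at most $3h$.

\textbf{Step 3: Gluing.} Extend each $\chi_z$ to be homogeneous of degree $0$, and let $V=\sum_z\chi_zP_z$ on $\R^{d+1}\setminus\{0\}$. For each $z$ we have $V=P_z+\sum_{z'}\chi_{z'}(P_{z'}-P_z)$. By \eqref{eq:glue} and homogeneity,
\begin{equation}\label{eq:VP}
|V(\iota_z(y))-P_z(\iota_z(y))|\le C\eta\delta\qquad(|y|\le K_1).
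\end{equation}
In particular, $|V|\le C\eta$ on the annulus $\frac12\le|\theta|\le2$. Derivatives of order $m\ge k+1$ annihilate $P_z$. By \eqref{eq:glue} and the Leibniz rule, the derivatives of $V$ of such an order $m$ are at most $C\eta\delta h^{-m}$ on the annulus.

The standard interpolation inequality bounds the intermediate derivatives by those of orders $0$ and $m$. Since $\delta h^{-m}\ge1$, we obtain $\|V\|_{C^m(S)}\le C\eta\delta h^{-m}$ for all $m\ge k+1$. As $s\ge k+1$, log-convexity gives
\[
\|V\|_{H^s}\le C\eta\delta h^{-s}=C\eta\sqrt W .
\]

\textbf{Step 4: Parity.} Let $Q(\theta)=\Lambda\big(x\mapsto(\theta\cdot x)^k\big)$. As a function of $\theta$, it belongs to $\Pk$. By \eqref{eq:parity} and $\iota_{-z}=-\iota_z$, we have $v_z+(-1)^kv_{-z}=Q\circ\iota_z$. Applying $\Pi$ gives $P_z(\theta)+(-1)^kP_{-z}(-\theta)=Q(\theta)$. Multiplying by $\chi_z(\theta)=\chi_{-z}(-\theta)$ and summing over $z$ gives
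\begin{equation}\label{eq:Vparity}
V(\theta)+(-1)^kV(-\theta)=Q(\theta).
\end{equation}
Thus $V-Q/2$ is symmetric, and Lemma~\ref{lem:dual} provides $\psi=\psi_V$ with $\|\psi\|\le C\eta\sqrt W$. By homogeneity, $\ip{\psi}{\sigma_\theta}=V(\theta)$ for all $\theta\ne0$. By \eqref{eq:parity} and \eqref{eq:Vparity}, $\ip{\psi}{\cdot}$ and $\Lambda$ agree on the powers $(\theta\cdot x)^k$, and hence on $\Pk$. The remaining estimate is the sum of \eqref{eq:localfit} and \eqref{eq:VP}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Let $\eta$ be the largest value of $|\Lambda(b)|/\tn b$ over the blocks available after Line~\ref{ln:test}. The stage lowers the objective by $\eta^2$.

If the test succeeds at $(z,u)$, then Lemma~\ref{lem:local} gives $F/2<|D(z,u)|\le C\eta\delta$. Hence $\eta^2\ge cF^2/\delta^2$.

Suppose that the test fails, and take $\psi$ from Lemma~\ref{lem:ext}. By \eqref{eq:Lambda}, $F=\ip{f-G}{f}-\Lambda(G)$. We rewrite this as
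\begin{equation}\label{eq:three}
F=\ip{f-G-\psi}{f}+\ip{\psi}{f-G}+\big(\ip{\psi}{G}-\Lambda(G)\big).
\end{equation}

\emph{First term.} Every $\theta\in S$ equals $\iota_z(u)/|\iota_z(u)|$ for some $z\in Z$ and $|u|\le2$, and $|\iota_z(u)|\ge1$. Since the test fails, Lemma~\ref{lem:ext} gives
\[
|\Lambda(\sigma_\theta)-\ip{\psi}{\sigma_\theta}|\le F/2+C\eta\delta .
\]
For all but finitely many $\theta\in S$ we have $\Lambda(\sigma_\theta)=\ip{f-G}{\sigma_\theta}$. By continuity, $|\ip{f-G-\psi}{\sigma_\theta}|\le F/2+C\eta\delta$ for every $\theta\in S$. As $f\in\B$, the first term is at most $F/2+C\eta\delta$.

\emph{Second term.} It is at most $\|\psi\|\sqrt F\le C\eta\sqrt{WF}$.

\emph{Third term.} Throughout the phase, whenever $\kappa_\theta(G)\ne0$, one of $\pm\theta$ is the direction of a neuron of a patch in $\Q$. So there are at most $M|\Q|$ such $\theta$. The functional $\ip{\psi}{\cdot}-\Lambda$ vanishes on $\Pk$, so by \eqref{eq:parity} it has the same absolute value at $\sigma_\theta$ and $\sigma_{-\theta}$. By Lemmas~\ref{lem:local} and~\ref{lem:ext}, this value is at most $C\eta\delta$. Using \eqref{eq:kink}, the third term is at most
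\[
C\eta\delta\,|\kappa(G)|_1\le C\eta\sqrt{|\Q|}\;\delta|\kappa(G)|_2\le C\eta\sqrt{|\Q|F}.
\]

The loop condition $F>\delta^2/W$ gives $\delta\le\sqrt{WF}$. Substituting the three bounds into \eqref{eq:three} yields $F/2\le C\eta\sqrt{(W+|\Q|)F}$. Hence $\eta^2\ge cF/(W+|\Q|)$.
\end{proof}

\end{document}
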